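\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{Long Memory and Cointegration in the Geometry of Short Memory Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether a geometric functional of an isotropic, stationary Gaussian sphere-cross-time field can have longer memory than the field, measured by the trace norm of its autocovariance. Consider mixing fields with infinitely many multipoles and slightly more than two derivatives. We prove that excursion area, boundary length and Euler characteristic never have longer memory, but numbers of critical points can. Short memory of the field forces short memory of these counts if and only if the angular power spectrum is $O(\ell^{-8})$. For the boundary length of fields with slightly more than one derivative, the criterion is $O(\ell^{-4})$. For short memory fields, sums over $T$ times have variance $O(T^{7/4})$ for counts and $O(T^{3/2})$ for lengths, and both exponents are optimal. To leading order, the excess memory of the counts is one common trend with explicit loadings, so fractional cointegration can occur although no multipole has long memory. For autoregressive fields with power law coefficients we find exact memory exponents and, when the counts have long memory, a fractional Brownian limit.

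\begin{itemize}
\item Keywords and Phrases: Sphere-cross-time Random Fields, Critical Points, Aggregation, Long Memory, Fractional Cointegration

\item AMS Classification: 60G60; 60G22, 62M10, 62M40
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sphere-cross-time fields, excursion sets and critical points}

Let $\{Z(x,t),\ (x,t)\in\Sph\times\mathbb{Z}\}$ be a Gaussian field with mean zero and variance one, isotropic in space and stationary in time. In a basis of real spherical harmonics,
\[
Z(x,t)=\sum_{\ell=0}^{\infty}\sum_{m=-\ell}^{\ell}a_{\ell m}(t)Y_{\ell m}(x),
\qquad \Delta Y_{\ell m}=-\lambda_\ell Y_{\ell m},\quad \lambda_\ell=\ell(\ell+1),
\]
where the $a_{\ell m}(\cdot)$ are independent stationary Gaussian sequences with autocovariances $C_\ell(\tau)$. The angular power spectrum $C_\ell:=C_\ell(0)$ satisfies $\sum_\ell(2\ell+1)C_\ell=4\pi$. We measure the memory of the field by the trace norm of its autocovariance operator,
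\[
r(\tau):=\sum_\ell(2\ell+1)|C_\ell(\tau)|\ \geq\ 4\pi\sup_{x,x'}\big|\E[Z(x,0)Z(x',\tau)]\big| .
\]
Equality holds when all $C_\ell(\tau)\geq0$. The field has \emph{short memory} if $\sum_\tau r(\tau)<\infty$, and a scalar sequence has short memory if its autocovariances are absolutely summable. We use the following assumptions, with $k=1$ or $k=2$.

\begin{itemize}
\item \textbf{Condition A.} (\emph{Non-degeneracy and mixing}) Infinitely many $C_\ell$ are positive, and $C_\ell(\tau)\to0$ as $\tau\to\infty$ for each $\ell$.

\item \textbf{Condition B$_k$.} (\emph{Smoothness}) $\sum_\ell \ell^{2k+1+\delta}C_\ell<\infty$ for some $\delta\in(0,2]$.
\end{itemize}

Under Condition B$_k$ the maps $Z(\cdot,t)$ are of class $C^k$. Under B$_1$ we consider the excursion area and the boundary length,
\begin{align*}
A(u;t)&=\mathrm{area}\{x:Z(x,t)>u\},\\
\cL(u;t)&=\mathrm{length}\{x:Z(x,t)=u,\ \nabla Z(x,t)\neq0\}.
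\end{align*}
Under B$_2$ we also consider the numbers $\cN_0(I;t)$, $\cN_1(I;t)$, $\cN_2(I;t)$ of minima, saddles and maxima of $Z(\cdot,t)$ with value in a non-empty open interval $I\subseteq\R$. By Morse theory, the Euler characteristic of the excursion set is
\[
\chi(u;t)=\cN_0(I;t)-\cN_1(I;t)+\cN_2(I;t),\qquad I=(u,\infty).
\]
We write $\cF_1$ for the linear span of all areas and lengths, and $\cF_2$ for the span of areas, lengths and counts. The subspace $\cM\subset\cF_2$ is spanned by the Minkowski functionals $A(u)$, $\cL(u)$, $\chi(u)$, $u\in\R$.

Recall that a stationary sequence is $I(d)$, $0<d<1/2$, if its autocovariance is asymptotic to a positive multiple of $\tau^{2d-1}$. A vector of $I(d)$ sequences is fractionally cointegrated if the autocovariance of some non-trivial linear combination decays faster by a power of $\tau$. It is $CI(d,b)$ if that combination is $I(d-b)$.

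Caponera, Marinucci and Vidotto \cite{CMV} found that areas and lengths at different levels are fractionally cointegrated when some multipoles have long memory and the largest memory parameter is attained. They build on the chaos expansions of \cite{MRV21,MRV24}; see \cite{DRZ} for a recent non-central limit theory in Hilbert spaces, under uniform bounds on the normalized spectral densities. In these works a functional inherits its memory from the leading multipoles, and it decorrelates at least as fast as the field.

There is a general reason for this. Expand a square integrable functional $F(t)$ of $Z(\cdot,t)$ in orthonormal Hermite polynomials of the variables $a_{\ell m}(t)/\sqrt{C_\ell}$, with coefficients $F_\nu$. Then
\begin{equation}\label{mehler}
\Cov(F(0),F(\tau))=\sum_{\nu\neq0}F_\nu^2\prod_{\ell,m}\Big(\frac{C_\ell(\tau)}{C_\ell}\Big)^{\nu_{\ell m}} .
\end{equation}
This is $O(r(\tau))$ as soon as one multipole dominates the correlations of all the others, uniformly in $\ell$. When small scales are increasingly persistent there is no such multipole, and it is natural to ask:

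\begin{quote}
\emph{Can the geometry of a field have longer memory than the field itself? If it does, is it still cointegrated?}
\end{quote}

Under Condition A, our answers are as follows.

\begin{itemize}
\item Under B$_2$, Minkowski functionals always have autocovariance $O(r(\tau))$. The leading part of any excess memory of the counts comes from the single process $\int_{\Sph}(\Delta Z(x,t))^2dx$ (Proposition \ref{trend}).

\item Short memory is guaranteed to pass from the field to the counts exactly when $C_\ell=O(\ell^{-8})$. Under B$_1$, it is guaranteed to pass to the length exactly when $C_\ell=O(\ell^{-4})$. We also determine the largest possible gain in memory (Proposition \ref{criterion}).

\item For autoregressive fields with power law coefficients, area, length and counts have three different memory exponents. The counts can have long memory, be cointegrated, and have a fractional Brownian limit, while the field has short memory (Propositions \ref{orders} and \ref{fbm}).
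\end{itemize}

For $C_\ell$ of order $\ell^{-\alpha}$, the counts can outlast the field when $6<\alpha<8$. This is the range between two and three derivatives, which contains the Mat\'ern smoothness $5/2$.

Several ingredients are known. Robinson \cite{Robinson} and Granger \cite{Granger} showed that aggregating autoregressions produces long memory; here the field and its geometry aggregate the same autoregressions with different weights. Criteria in which derivatives of the covariance control the variance through the second chaos were given for zeros of processes in \cite{ABF} and for Euclidean fields in \cite{Gass}. The second chaos of critical point counts of random spherical harmonics was studied in \cite{CM}. Our bound for the Euler characteristic is in the spirit of the covariance formula for topological events in \cite{BMR}, which involves no derivatives of the cross-covariance as leading factors. As far as we know, the comparison between the temporal memory of a field and that of its geometry has not been made without a leading multipole.

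\medskip
\noindent\textbf{Notation.} The positive constants $c,K$ may vary between occurrences. They may depend on the field and the functionals, but not on $\tau$, $T$ or the chaos order $q$. We write $a\simeq b$ if $a/b\to1$, and $a\approx b$ if $a/b$ has a finite positive limit. The standard normal density and distribution function are $\phi$ and $\Phi$, and $|\cdot|$ is the Euclidean norm of a tensor. We set $\mu_i=(4\pi)^{-1}\sum_\ell(2\ell+1)\lambda_\ell^iC_\ell$, $\sigma_1^2=\mu_1/2$, and
\[
r_j(\tau)=\sum_\ell(2\ell+1)(1+\ell)^j|C_\ell(\tau)|,\qquad
n_j(\tau)^2=\sum_\ell(2\ell+1)(1+\ell)^{2j}C_\ell(\tau)^2 .
\]
Thus $r_0=r$ and $n_j\leq r_j$. Under Conditions A and B$_k$, dominated convergence gives $r_{2k}(\tau)\to0$, and H\"older's inequality gives
\begin{equation}\label{holder}
r_j\leq r^{\,1-j/(2k)}\,r_{2k}^{\,j/(2k)},\qquad 0\leq j\leq 2k .
\end{equation}

\subsection{Memory of the chaotic components}

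In this subsection Conditions A and B$_k$ are in force. The fields of interest are not $C^3$, so we derive the chaos expansions under these conditions alone.

By the formulas of Green and Bochner, for $i=0,1,2$ the covariant derivatives $\nabla^iY_{\ell m}$ are orthogonal in $L^2(\Sph)$, with squared norms $1$, $\lambda_\ell$ and $\lambda_\ell^2-\lambda_\ell$. For every $i\geq0$, rotation invariance and elliptic regularity give
\begin{equation}\label{addition}
\sum_m|\nabla^iY_{\ell m}(x)|^2=\frac1{4\pi}\sum_m\|\nabla^iY_{\ell m}\|_{L^2}^2\leq K_i(2\ell+1)(1+\ell)^{2i}.
\end{equation}
Hence, in local coordinates, the derivatives of order $k$ satisfy
\begin{equation}\label{increments}
\E|\partial^kZ(x,t)-\partial^kZ(x',t)|^2\leq K|x-x'|^\delta .
\end{equation}

Let $X(x,t)=(X_0,\dots,X_k)$, $X_i=\nabla^iZ(x,t)$, be the jet of the field in an orthonormal frame. For $k=2$ write
\[
X_2=\begin{pmatrix}s+w_1&w_2\\ w_2&s-w_1\end{pmatrix},\qquad \det X_2=s^2-|w|^2 .
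\]
By isotropy, $(X_0,s)$, $X_1$ and $w$ are independent, with
\begin{equation}\label{jet}
X_1\sim N(0,\sigma_1^2\mathrm{Id}),\quad w\sim N\Big(0,\frac{\mu_2-2\mu_1}{8}\mathrm{Id}\Big),\quad
\E s^2=\frac{\mu_2}{4},\quad \E X_0s=-\sigma_1^2 .
\end{equation}
Condition A gives $\mu_2>\max(\mu_1^2,2\mu_1)$ and $\mu_1>0$, so the jet is non-degenerate. The cross-covariance $M(x,x';\tau)$ of $X(x,0)$ and $X(x',\tau)$ has blocks
\[
M_{ij}=\sum_{\ell,m}C_\ell(\tau)\nabla^iY_{\ell m}(x)\otimes\nabla^jY_{\ell m}(x').
\]
By \eqref{addition} and orthogonality,
\begin{equation}\label{blocks}
\sup_{x,x'}|M_{ij}|\leq Kr_{i+j}(\tau),\qquad \|M_{ij}\|_{L^2(\Sph\times\Sph)}\leq n_{i+j}(\tau).
\end{equation}

We recall the Kac--Rice formulas in the form that we need.

\begin{theorem}\label{KR}
(See \cite[Theorems 6.2--6.4]{AW}) Let $V$ be a Gaussian field from an open subset of $\R^n$ to $\R^n$, with $C^1$ paths and non-degenerate values. Suppose that almost surely no $x$ satisfies $V(x)=u$ and $\det V'(x)=0$. Let $W$ be a continuous field, jointly Gaussian with $V$. For compact $D$ and bounded Borel $h$,
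\[
\E\sum_{x\in D:V(x)=u}h(W(x))=\int_D\E\big[|\det V'(x)|\,h(W(x))\,\big|\,V(x)=u\big]\,p_{V(x)}(u)\,dx .
\]
If $(V(x),V(x'))$ is non-degenerate for $x\neq x'$, the number of solutions in $D$ has second factorial moment
\[
\int_{D^2}\E\big[|\det V'(x)\det V'(x')|\,\big|\,V(x)=V(x')=u\big]\,p_{V(x),V(x')}(u,u)\,dx\,dx' .
\]
\end{theorem}

In \cite{AW} the weight $h$ is continuous; the Borel case follows because both sides are integrals of $h$ against finite measures. We apply the theorem to the restriction of $Z$ to a great circle and, under B$_2$, to the gradient of $Z$ in a chart. Degenerate solutions are excluded by Bulinskaya's lemma in the first case. In the second case they are excluded by \cite[Corollary 11.3.2]{AT}, by which a centered Gaussian field with non-degenerate jet satisfying \eqref{increments} for $k=2$ is almost surely Morse.

Let $p_X$ be the density of the jet. For a symmetric matrix $B$, let $D_j(B)=|\det B|$ if $B$ has exactly $j$ negative eigenvalues, and $D_j(B)=0$ otherwise. To $A(u)$, $\cL(u)$ and $\cN_j(I)$ we attach the following measures $\nu_F$ on jet space:
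\[
\mathbf 1_{\{\eta_0>u\}}\,d\eta,\qquad \delta_u(\eta_0)|\eta_1|\,d\eta,\qquad \mathbf 1_I(\eta_0)\delta_0(\eta_1)D_j(\eta_2)\,d\eta .
\]
Extending by linearity, we define a rotation invariant function and its Taylor series,
\[
\Psi_F(y):=\int p_X(\eta-y)\,\nu_F(d\eta)=\sum_{q\geq0}\Psi_{F,q}(y),\qquad
\Psi_{F,q}(y)=\langle\psi_{F,q},y^{\otimes q}\rangle,
\]
with $\psi_{F,q}$ a symmetric tensor. The next lemma uses the classical identification of chaotic components through shifts of the field; see \cite{Janson}, also for the Wick products $:\!\cdot\!:$.

\begin{lemma}\label{chaos}
Every $F\in\cF_k$ is square integrable. For $q\geq1$ we have $q!\,|\psi_{F,q}|^2\leq K^q$, and the $q$-th chaotic component is
\[
F(t)[q]=\int_{\Sph}:\!\Psi_{F,q}(X(x,t))\!:dx .
\]
\end{lemma}

\begin{proof}
\emph{Second moments.} We follow the usual argument; compare \cite{EF}. Let $V$ be either of the two fields above, so that $n=1$ or $n=2$. By Minkowski's inequality it suffices to count solutions in a small ball. Write $x'=x+\varepsilon e$ with $|e|=1$, and put
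\[
U=(U_1,U_2)=\big(V(x),\ (V(x')-V(x))/\varepsilon\big).
\]
By \eqref{increments}, both $V'(x)e-U_2$ and $V'(x')e-U_2$ have variance $O(\varepsilon^\delta)$. Since $(V(x),V'(x)e)$ is non-degenerate, $U$ is uniformly non-degenerate for small $\varepsilon$. Therefore $p_{V(x),V(x')}\leq K\varepsilon^{-n}$. Moreover, given $U=(u,0)$, any centered variable that is jointly Gaussian with $U$ has conditional mean and standard deviation at most $K$ times its standard deviation. As $|\det V'|\leq|V'e|\,|V'|^{n-1}$, the conditional expectation in the second formula of Theorem \ref{KR} is $O(\varepsilon^\delta)$. The integrand is thus $O(\varepsilon^{\delta-n})$, which is integrable.

The case $n=2$ settles the counts. By Crofton's formula, $\cL(u;t)$ is $\pi$ times the average number of intersections of the level curve with a uniform great circle. So the case $n=1$ and Jensen's inequality settle the length. The area is bounded.

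\emph{Coefficients.} Change coordinates linearly so that the jet is standard Gaussian. This changes $|\psi_{F,q}|$ by at most a factor $K^q$. Then
\[
p_X(\eta-y)=p_X(\eta)\sum_\beta H_\beta(\eta)\frac{y^\beta}{\beta!},
\]
where the $H_\beta$ are products of Hermite polynomials. Cram\'er's inequality states that $|H_\beta(\eta)|\leq K\sqrt{\beta!}\,e^{|\eta|^2/4}$. The jet has dimension at most $6$ and $\nu_F$ has polynomial growth, so
\[
\sqrt{q!}\,|\psi_{F,q}|\leq\int\Big(\sum_{|\beta|=q}\frac{H_\beta(\eta)^2}{\beta!}\Big)^{1/2}p_X(\eta)\,|\nu_F|(d\eta)\leq K(q+1)^3 .
\]

\emph{Identification.} Let $f$ be a finite combination of harmonics $Y_{\ell m}$ with $C_\ell>0$, and let $\mathrm jf$ be its jet. The law of $Z+f$ has a Cameron--Martin density $\Lambda_f$ with respect to that of $Z$, so Theorem \ref{KR} applies to $Z+f$ as well. Together with Crofton's formula for the length and Fubini's theorem for the area, it gives
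\[
\E[F\Lambda_f]=\E F(Z+f)=\int_{\Sph}\Psi_F(\mathrm jf(x))\,dx .
\]
The terms of degree $q$ in $f$ give $\E[F[q]\Lambda_f]=\int\Psi_{F,q}(\mathrm jf(x))dx$. On the other hand, $\E[:\!\Psi_{F,q}(X(x))\!:\Lambda_f]=\Psi_{F,q}(\mathrm jf(x))$. The claim follows because the $\Lambda_f$ span a dense subspace of $L^2$.
\end{proof}

Each of the $q$ slots of $\psi_{F,q}$ splits into a value, a gradient and (for $k=2$) a Hessian part. This splits the tensor into components indexed by \emph{types} $\mathbf i=(i_1,\dots,i_q)\in\{0,\dots,k\}^q$. A type \emph{occurs} if its component is non-zero, and its \emph{weight} $|\mathbf i|=i_1+\dots+i_q$ is its number of derivatives. For $F,G\in\cF_k$ we write
\[
\rho_q(\tau)=\Cov(F(0)[q],G(\tau)[q]),\qquad \Cov(F(0),G(\tau))=\sum_{q\geq1}\rho_q(\tau).
\]

\begin{lemma}\label{bounds}
(a) $|\rho_1(\tau)|\leq K|C_0(\tau)|$.

(b) There is a polynomial $S_F(\lambda)=\kappa_2(F)\lambda^2+\kappa_1(F)\lambda+\kappa_0(F)$ such that
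\begin{gather*}
F(t)[2]=\sum_{\ell,m}S_F(\lambda_\ell)\,(a_{\ell m}(t)^2-C_\ell),\\
\rho_2(\tau)=2\sum_\ell(2\ell+1)S_F(\lambda_\ell)S_G(\lambda_\ell)C_\ell(\tau)^2 .
\end{gather*}
Here $\kappa_2(F)=0$ if $k=1$, and $\kappa_2(F)=\Psi_{F,2}(0,0,e\otimes e)$ for any unit vector $e$ if $k=2$.

(c) For $q\geq3$, $\rho_q$ is a sum of at most $9^q$ terms, indexed by the types $\mathbf i$ and $\mathbf j$ occurring in $\psi_{F,q}$ and $\psi_{G,q}$. Each term is bounded in absolute value by
\[
K^q\,n_{i_1+j_1}\,n_{i_2+j_2}\,r_{i_3+j_3}\cdots r_{i_q+j_q}.
\]

(d) For $q\geq3$, the weights that occur are at most $2q$. They are at most $2q-2$ if $F\in\cM$, and they are $0$ if $F$ is an area.
\end{lemma}

\begin{proof}
An invariant linear form is a combination of $y_0$ and $\tr y_2$, and $\int\Delta Z=0$. So $F[1]$ is a multiple of $a_{00}$, which proves (a).

An invariant quadratic form is a combination of
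\[
y_0^2,\quad y_0\tr y_2,\quad |y_1|^2,\quad (\tr y_2)^2,\quad |y_2|^2 .
\]
After integration over the sphere these forms are diagonal in the basis $Y_{\ell m}$, with eigenvalues $1$, $-\lambda_\ell$, $\lambda_\ell$, $\lambda_\ell^2$ and $\lambda_\ell^2-\lambda_\ell$. This proves (b).

For (c), Wick's formula and Lemma \ref{chaos} give
\begin{equation}\label{wick}
\rho_q(\tau)=q!\int_{\Sph\times\Sph}\langle\psi_{F,q},M(x,x';\tau)^{\otimes q}\psi_{G,q}\rangle\,dx\,dx' .
\end{equation}
Split both tensors into types. Then use \eqref{blocks} to bound two factors in $L^2$ and the others uniformly.

For (d), $\Psi_{A(u)}$ depends only on $y_0$, and $\Psi_{\cL(u)}$ only on $(y_0,y_1)$. Since $D_0-D_1+D_2=\det$, the function $\Psi_{\chi(u)}$ has degree at most two in $y_2$. So the weights are at most $q+2$ on $\cM$. They are also even, because a rotation by $\pi$ changes only the sign of $y_1$. Hence they are at most $4$ for $q=3$, and at most $q+2\leq2q-2$ for $q\geq4$.
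\end{proof}

It remains to compute the leading coefficient of $S_F$. Let $p(z,B)$ be the density of $(X_0,X_2)$ with respect to $dz\,dB_{11}dB_{12}dB_{22}$. By \eqref{jet} it depends only on $\mu_1$ and $\mu_2$.

\begin{lemma}\label{loadings}
We have $S_{A(u)}=u\phi(u)/2$. The polynomials $S_{\cL(u)}$ and $S_{\chi(u)}$ have degree at most one, with
\[
\kappa_1(\cL(u))=\sqrt{\frac\pi2}\,\frac{\phi(u)}{4\sigma_1},\qquad \kappa_1(\chi(u))=\frac{u\phi(u)}{4\pi}.
\]
For the counts,
\begin{align*}
\kappa_2(\cN_0(I))&=\frac{3}{32\sigma_1^2}\int_I\int_0^\infty\omega^2\,p(z,\omega\,e\otimes e)\,d\omega\,dz,\\
\kappa_2(\cN_2(I))&=\frac{3}{32\sigma_1^2}\int_I\int_{-\infty}^0\omega^2\,p(z,\omega\,e\otimes e)\,d\omega\,dz,\\
\kappa_2(\cN_1(I))&=\kappa_2(\cN_0(I))+\kappa_2(\cN_2(I)).
\end{align*}
In particular, $\kappa_2(\cN_j(I))>0$ for all $j$ and $I$.
\end{lemma}

\begin{proof}
Put $v=u-y_0$. The first two claims follow from
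\[
\Psi_{A(u)}=1-\Phi(v),\qquad
\Psi_{\cL(u)}=\phi(v)\,\sigma_1\sqrt{\frac\pi2}\Big(1+\frac{|y_1|^2}{4\sigma_1^2}+O(|y_1|^4)\Big).
\]
By \eqref{jet}, $\E[\det(X_2+y_2)\,|\,X_0=z]=\det y_2-\sigma_1^2z\tr y_2+\sigma_1^4(z^2-1)+\sigma_1^2$. Therefore
\[
\Psi_{\chi(u)}=\frac{e^{-|y_1|^2/2\sigma_1^2}}{2\pi\sigma_1^2}
\Big\{(\det y_2+\sigma_1^2)(1-\Phi(v))-\sigma_1^2\phi(v)\tr y_2+\sigma_1^4v\phi(v)\Big\}.
\]
Up to a multiple of $y_0^2$, the quadratic part of $2\pi\sigma_1^2\Psi_{\chi(u)}$ is
\[
(1-\Phi(u))\big(\det y_2-\tfrac12|y_1|^2\big)-\sigma_1^2u\phi(u)\big(\tfrac12|y_1|^2+y_0\tr y_2\big).
\]
After integration the two brackets have eigenvalues $0$ and $-\lambda_\ell/2$, which gives the claim for $\chi(u)$.

For minima, $D_0(B)=\mathbf 1_{\{B_{22}>0\}}(B_{11}B_{22}-B_{12}^2)_+$. Take $e=(1,0)$ in Lemma \ref{bounds}(b) and integrate by parts twice in $B_{11}$:
\begin{align*}
\kappa_2(\cN_0(I))&=\frac1{4\pi\sigma_1^2}\int_I\int D_0(B)\,\partial^2_{B_{11}}p(z,B)\,dB\,dz\\
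&=\frac1{4\pi\sigma_1^2}\int_I\int_{B_{22}>0}B_{22}\,p(z,B)\Big|_{B_{11}=B_{12}^2/B_{22}}dB_{12}\,dB_{22}\,dz .
\end{align*}
The last matrices have rank one. Substitute $B_{12}=\omega\sin\vartheta\cos\vartheta$ and $B_{22}=\omega\sin^2\vartheta$, with $\omega>0$ and $0<\vartheta<\pi$. The Jacobian is $\omega\sin^2\vartheta$, the density $p$ is rotation invariant, and $\int_0^\pi\sin^4\vartheta\,d\vartheta=3\pi/8$. This gives the formula for minima, and maxima are treated in the same way. Finally $D_1=D_0+D_2-\det$, and $\det B$ is affine in $B_{11}$.
\end{proof}

\begin{remark}
The loadings $\kappa_2$ are integrals over singular Hessians, where a saddle and an extremum are created together. Their sign reflects the convexity of $D_j$ along rank-one lines, which is known from the calculus of variations \cite{Sverak}. Unlike for the area, there is no level at which the leading coefficient vanishes.
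\end{remark}

\section{Main Results}

\subsection{Excess memory is a single common trend}

Our first result makes no assumption on the rate or the regularity of the decay of $C_\ell(\tau)$. Define
\begin{gather*}
\mathcal E(t)=\int_{\Sph}(\Delta Z(x,t))^2dx=\sum_{\ell,m}\lambda_\ell^2a_{\ell m}(t)^2,\\
Q(\tau)=\Cov(\mathcal E(0),\mathcal E(\tau))=2\sum_\ell(2\ell+1)\lambda_\ell^4C_\ell(\tau)^2 .
\end{gather*}

\begin{proposition}\label{trend}
Assume Conditions A and B$_2$. For all $F,G\in\cF_2$, as $\tau\to\infty$,
\[
\Cov(F(0),G(\tau))=\big(\kappa_2(F)\kappa_2(G)+o(1)\big)Q(\tau)+O(r(\tau)).
\]
If $F,G\in\cM$, then $\Cov(F(0),G(\tau))=O(r(\tau))$.
\end{proposition}

\begin{proof}
By Lemma \ref{bounds}(a), $\rho_1=O(r)$. For each $\varepsilon>0$ there is $K_\varepsilon$ such that
\[
|S_F(\lambda)S_G(\lambda)-\kappa_2(F)\kappa_2(G)\lambda^4|\leq\varepsilon\lambda^4+K_\varepsilon,\qquad\lambda\geq0 .
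\]
Hence $|\rho_2-\kappa_2(F)\kappa_2(G)Q|\leq\varepsilon Q+2K_\varepsilon r^2$, and the last term is $o(r)$. Next, $n_4^2\leq K(Q+r^2)$ and $r_4\to0$. By Lemma \ref{bounds}(c), for large $\tau$,
\[
\sum_{q\geq3}|\rho_q|\leq n_4^2\sum_{q\geq3}K^qr_4^{q-2}=o(Q+r).
\]
This proves the first claim.

Now let $F,G\in\cM$. Then $S_F$ and $S_G$ have degree at most one. Since $|C_\ell(\tau)|\leq C_\ell$, and $\ell^4C_\ell$ is bounded under B$_2$,
\[
|\rho_2|\leq Kn_2^2\leq K\,r\,\sup_\ell(1+\ell)^4C_\ell=O(r).
\]
For $q\geq3$, Lemma \ref{bounds}(d) shows that $W:=|\mathbf i|+|\mathbf j|\leq4q-4$ for each pair of types. We use $n_j\leq r_j$, then \eqref{holder}, then $r\leq r_4$. The corresponding term is at most
\[
K^qr^{\,q-W/4}r_4^{W/4}\leq K^q\,r\,r_4^{q-1}.
\]
For large $\tau$ the sum over all types and all $q\geq3$ is $O(r)$.
\end{proof}

\begin{remark}
Suppose that $r(\tau)=o(Q(\tau))$, and take any $p$ counts, of any indices and at any levels. Each has autocovariance $\approx Q(\tau)$. A linear combination has autocovariance $o(Q(\tau))$ exactly when its coefficients are orthogonal to the loadings of Lemma \ref{loadings}. These combinations form a space of dimension $p-1$, which depends on $\mu_1,\mu_2$ and not on the dynamics. Morse's alternating sum belongs to it, and brings the memory all the way down to at most that of the field.
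\end{remark}

\subsection{Sharp conditions for the transfer of short memory}

We now decide when excess memory is possible, and how large it can be. Our examples are \emph{autoregressive}, meaning that every coefficient is an AR(1) sequence:
\begin{equation}\label{ar}
C_\ell(\tau)=C_\ell\,\theta_\ell^{|\tau|},\qquad 0\leq\theta_\ell<1 .
\end{equation}
This is the form of the first order spherical autoregressions of \cite{CapM}, except that we allow $\sup_\ell\theta_\ell=1$.

\begin{proposition}\label{criterion}
Let either $k=1$ and $F=\cL(u)$, or $k=2$ and $F=\cN_j(I)$. Consider fields satisfying Conditions A and B$_k$.
\begin{itemize}
\item[(i)] If $\sup_\ell\ell^{4k}C_\ell<\infty$, then $\Cov(F(0),F(\tau))=O(r(\tau))$. In particular, $F$ has short memory whenever the field does.

\item[(ii)] For every spectrum with $\sup_\ell\ell^{4k}C_\ell=\infty$, there is a short memory autoregressive field with this spectrum such that
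\[
\sum_{\tau\geq0}\Cov(F(0),F(\tau))=+\infty .
\]

\item[(iii)] In all cases $\Cov(F(0),F(\tau))=O\big(r(\tau)^{1/(2k)}\big)$. If the field has short memory,
\[
\Var\Big(\sum_{t=1}^TF(t)\Big)=O\big(T^{2-1/(2k)}\big).
\]
In neither bound can $1/(2k)$ be replaced by a larger number, even among short memory autoregressive fields.
\end{itemize}
\end{proposition}

\begin{proof}
Since $r_{2k}\to0$, Lemma \ref{bounds}(a)--(c) gives, for large $\tau$,
\begin{equation}\label{upper}
|\Cov(F(0),F(\tau))|\leq K\big(r(\tau)+n_{2k}(\tau)^2\big).
\end{equation}
By Lemma \ref{loadings}, $S_F$ has degree exactly $k$. So $S_F(\lambda_\ell)^2\geq c\,\ell^{4k}$ for all $\ell$ beyond some $\ell_0$. Under \eqref{ar} all terms in \eqref{mehler} are non-negative. Keeping only the second chaos, we get for every $\tau\geq0$
\begin{equation}\label{lower}
\Cov(F(0),F(\tau))\geq c\sum_{\ell\geq\ell_0}(2\ell+1)\ell^{4k}C_\ell^2\,\theta_\ell^{2\tau}.
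\end{equation}

(i) Use \eqref{upper} and $n_{2k}^2\leq r\sup_\ell(1+\ell)^{4k}C_\ell$.

(ii) As $(2\ell+1)C_\ell\to0$, we can choose $\ell_0<\ell_1<\ell_2<\cdots$ with
\[
\ell_i^{4k}C_{\ell_i}\geq2^i,\qquad (2\ell_i+1)C_{\ell_i}\leq2^{-i}\qquad(i\geq1).
\]
Set $1-\theta_{\ell_i}=2^i(2\ell_i+1)C_{\ell_i}$ for $i\geq1$, and $\theta_\ell=0$ for all other $\ell$. Then
\[
\sum_{\tau\geq0}r(\tau)=\sum_\ell\frac{(2\ell+1)C_\ell}{1-\theta_\ell}\leq4\pi+\sum_{i\geq1}2^{-i}<\infty .
\]
On the other hand, \eqref{lower} and $1-\theta^2\leq2(1-\theta)$ give
\[
\sum_{\tau\geq0}\Cov(F(0),F(\tau))\geq c\sum_{i\geq1}2^{-i}\ell_i^{4k}C_{\ell_i}=\infty .
\]

(iii) Since $\sqrt{2\ell+1}\leq(2\ell+1)(1+\ell)^{-1/2}$, we have $n_{2k}\leq r_{2k-1/2}$. By \eqref{holder}, $n_{2k}^2\leq Kr^{1/(2k)}$, and the covariance bound follows from \eqref{upper}. The variance bound follows from it, because H\"older's inequality gives
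\[
\sum_{\tau=0}^{T-1}r(\tau)^{1/(2k)}\leq T^{1-1/(2k)}\Big(\sum_{\tau\geq0}r(\tau)\Big)^{1/(2k)}.
\]

For sharpness, fix $\varepsilon\in(0,1/2)$. For $\ell\in\{2,4,8,\dots\}$, take $C_\ell$ proportional to $\ell^{-2k-1-\varepsilon}$ and $1-\theta_\ell=\ell^{-2k}$. Take $C_\ell=0$ for all other $\ell$. Conditions A and B$_k$ hold, and $\sum_\tau r(\tau)\leq K\sum_i2^{-i\varepsilon}<\infty$. In \eqref{lower} keep one such $\ell$ with $\tau^{1/(2k)}\leq\ell<2\tau^{1/(2k)}$. For large $\tau$ this gives
\[
\Cov(F(0),F(\tau))\geq c\,\tau^{-(1+2\varepsilon)/(2k)} .
\]
All autocovariances are non-negative, so the variance of the sum is at least $c\,T^{2-(1+2\varepsilon)/(2k)}$. Also $r(\tau)=O(1/\tau)$, since $r$ is decreasing and summable. As $\varepsilon$ is arbitrary, both exponents are optimal.
\end{proof}

\begin{remark}
The last example, with $k=1$, shows that the boundary length of a short memory $C^1$ field can have non-summable autocovariances. This needs an irregular spectrum, because a power law satisfying B$_1$ also satisfies $C_\ell=O(\ell^{-4})$. For critical points power laws suffice, as we show next.
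\end{remark}

\subsection{Autoregressive fields: exact orders of cointegration}

We now specialize to the following model, which satisfies Conditions A and B$_2$.

\begin{itemize}
\item \textbf{Condition C.} (\emph{Power laws}) The field satisfies \eqref{ar}, with $C_\ell\simeq c_0\ell^{-\alpha}$ and $1-\theta_\ell\simeq\ell^{-\gamma}$, where $c_0>0$, $\alpha>6$ and $\gamma>0$.
\end{itemize}

We write $\rho_F(\tau)=\Cov(F(0),F(\tau))$. We also introduce the cubic form $h_F(B)=\Psi_{F,3}(0,0,B)$. By rotation invariance,
\[
h_F(B)=h_1(\tr B)^3+h_2\tr B\,\det B
\]
for two constants $h_1,h_2$ that depend linearly on $F$.

\begin{proposition}\label{orders}
Assume Condition C. For $u\neq0$, $v\in\R$ and all $j,I$, as $\tau\to\infty$,
\begin{align*}
\E[Z(x,0)Z(x,\tau)]=r(\tau)/4\pi&\approx\tau^{-(\alpha-2)/\gamma},\\
\rho_{A(u)}(\tau)&\approx\tau^{-(2\alpha-2)/\gamma},\\
\rho_{\cL(v)}(\tau)\approx\rho_{\chi(u)}(\tau)&\approx\tau^{-(2\alpha-6)/\gamma},\\
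\rho_{\cN_j(I)}(\tau)&\approx\tau^{-(2\alpha-10)/\gamma},\\
\rho_{\cN_2(\R)-\cN_0(\R)}(\tau)&\approx\tau^{-(3\alpha-16)/\gamma}.
\end{align*}
Moreover, every $F\in\cF_2$ with $\kappa_2(F)=0$ satisfies
\begin{equation}\label{residual}
\rho_F(\tau)=\big(c_2\,\kappa_1(F)^2+o(1)\big)\tau^{-(2\alpha-6)/\gamma}+\big(c_3(F)+o(1)\big)\tau^{-(3\alpha-16)/\gamma}.
\end{equation}
Here $c_2>0$ and $c_3(F)\geq0$, and $c_3(F)=0$ if and only if $h_F=0$. For $F\in\cM$ the second summand can be omitted.
\end{proposition}

\begin{proof}
\emph{Step 1: the first two chaoses.} Put $R=\tau^{1/\gamma}$ and $g(\omega)=c_0\omega^{-\alpha}\exp(-\omega^{-\gamma})$. If $\ell/R\to\omega>0$, then $R^\alpha C_\ell(\tau)\to g(\omega)$. Also
\[
C_\ell(\tau)\leq K(1+\ell)^{-\alpha}\exp\big(-c\,\tau(1+\ell)^{-\gamma}\big).
\]
Dominated convergence for Riemann sums gives, for $i\in\{1,2\}$ and $0\leq j<i\alpha-2$,
\begin{equation}\label{riemann}
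\sum_\ell(2\ell+1)(1+\ell)^jC_\ell(\tau)^i\simeq2R^{\,j+2-i\alpha}\int_0^\infty\omega^{j+1}g(\omega)^i\,d\omega .
\end{equation}
The same holds with $(1+\ell)^j$ replaced by any monic polynomial of degree $j$ in $\ell$. In particular $r_j\approx R^{j+2-\alpha}$ and $n_j\approx R^{j+1-\alpha}$ for $j\leq4$, which gives the claim for the field.

The term $\rho_1$ decays exponentially. If $S_F$ has degree $i$, then Lemma \ref{bounds}(b) and \eqref{riemann} give
\begin{equation}\label{second}
\rho_2\simeq4\,\kappa_i(F)^2R^{\,4i+2-2\alpha}\int_0^\infty\omega^{4i+1}g(\omega)^2d\omega .
\end{equation}

\emph{Step 2: higher chaoses.} By Lemma \ref{bounds}(c), a pair of types contributes at most
\begin{equation}\label{power}
K^qR^{\,|\mathbf i|+|\mathbf j|-q(\alpha-2)-2}
\end{equation}
to $\rho_q$. By Lemma \ref{bounds}(d), for $q\geq3$,
\[
|\rho_q|\leq
\begin{cases}
K^qR^{-q(\alpha-2)-2}&\text{for areas},\\
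K^qR^{-q(\alpha-6)-6}&\text{for }F\in\cM,\\
K^qR^{-q(\alpha-6)-2}&\text{for }F\in\cF_2 .
\end{cases}
\]
Since $\alpha>6$, the sums over $q\geq3$ are $o(R^{2-2\alpha})$, $o(R^{6-2\alpha})$ and $o(R^{10-2\alpha})$ respectively. With \eqref{second} and Lemma \ref{loadings}, this proves the claims for $A$, $\cL$, $\chi$ and $\cN_j(I)$, and the last claim on $\cM$. It also shows that $\sum_{q\geq4}|\rho_q|=o(R^{16-3\alpha})$ on $\cF_2$.

\emph{Step 3: the third chaos.} By \eqref{power}, every pair of types other than $\mathbf i=\mathbf j=(2,2,2)$ contributes $o(R^{16-3\alpha})$ to $\rho_3$. Let $h$ be the symmetric trilinear form of $h_F$, and fix $x\in\Sph$. By \eqref{wick} and isotropy,
\[
\rho_3=24\pi\int_{\Sph}\langle h,M_{22}(x,x';\tau)^{\otimes3}h\rangle\,dx'+o(R^{16-3\alpha}).
\]
Write $x'=\exp_x(\zeta/R)$ with $|\zeta|<\pi R$, and use frames transported from $x$ along geodesics. Then $dx'=R^{-2}b_R(\zeta)d\zeta$, where $b_R(\zeta)=\sin(|\zeta|/R)/(|\zeta|/R)$. We claim that, for each $\zeta\in\R^2$,
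\begin{equation}\label{kernel}
\mathcal K_R(\zeta):=R^{\alpha-6}M_{22}(x,x';\tau)\longrightarrow
\mathcal K(\zeta):=\frac1{(2\pi)^2}\int_{\R^2}\xi^{\otimes4}g(|\xi|)e^{\mathrm i\langle\xi,\zeta\rangle}d\xi .
\end{equation}
Indeed, $\sum_mY_{\ell m}(x)Y_{\ell m}(x')=\frac{2\ell+1}{4\pi}P_\ell(\langle x,x'\rangle)$, with $P_\ell$ the Legendre polynomial. The Mehler--Heine formula \cite[Theorem 8.1.1]{Szego} states that $P_\ell(\cos(z/\ell))\to J_0(z)$ locally uniformly. So, if $\ell/R\to\omega$,
\[
P_\ell\big(\langle\exp_x(\zeta'/R),\exp_x(\zeta/R)\rangle\big)\longrightarrow J_0(\omega|\zeta-\zeta'|).
\]
By \eqref{addition}, the derivatives of each order of the left side are locally uniformly bounded, so they converge as well. After rescaling, covariant and coordinate derivatives have the same limit. Summing over $\ell$ as in \eqref{riemann} proves \eqref{kernel}.

By \eqref{blocks}, the kernels $\mathcal K_R$ are uniformly bounded. By orthogonality, \eqref{riemann} and Plancherel's theorem,
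\begin{align*}
\int|\mathcal K_R|^2b_R\,d\zeta&=\frac{R^{2\alpha-10}}{4\pi}\sum_\ell(2\ell+1)(\lambda_\ell^2-\lambda_\ell)^2C_\ell(\tau)^2\\
&\longrightarrow\frac1{2\pi}\int_0^\infty\omega^9g(\omega)^2d\omega=\int|\mathcal K|^2d\zeta .
\end{align*}
Thus $\langle h,\mathcal K_R^{\otimes3}h\rangle b_R$ converges pointwise and is dominated by $K|\mathcal K_R|^2b_R$, whose integral converges to the integral of its limit. The generalized dominated convergence theorem yields $\rho_3=(c_3(F)+o(1))R^{16-3\alpha}$, with
\begin{align*}
c_3(F)&=24\pi\int_{\R^2}\langle h,\mathcal K^{\otimes3}h\rangle\,d\zeta\\
&=\frac{24\pi}{(2\pi)^4}\int_{\R^4}h(\xi_1\otimes\xi_1,\xi_2\otimes\xi_2,\xi_3\otimes\xi_3)^2\prod_{i=1}^3g(|\xi_i|)\,d\xi_1d\xi_2,
\end{align*}
where $\xi_3=-\xi_1-\xi_2$. The Fourier identity is valid because $|\xi|^4g(|\xi|)$ is bounded and integrable. This proves \eqref{residual}.

On $\xi_1+\xi_2+\xi_3=0$ the trilinear form equals
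\[
h_1|\xi_1|^2|\xi_2|^2|\xi_3|^2+\frac{h_2}{6}\det(\xi_1,\xi_2)^2\big(|\xi_1|^2+|\xi_2|^2+|\xi_3|^2\big).
\]
If $c_3(F)=0$, this polynomial vanishes identically. Collinear triples give $h_1=0$, and then $h_2=0$.

\emph{Step 4: maxima minus minima.} The functional $F=\cN_2(\R)-\cN_0(\R)$ is odd in $Z$, so its even chaoses vanish. By Steps 1--3, it remains to show that $h_F\neq0$. In the coordinates $(s,w)$,
\[
D_2-D_0=-\mathrm{sgn}(s)\,(s^2-|w|^2)_+ .
\]
Differentiate the Gaussian density of $(s,w)$ under the integral sign. The derivative $\partial_s\Delta_w$ of $B\mapsto\Psi_F(0,0,B)$ at $B=0$ is then a positive multiple of
\[
-\E\Big[|s|\,(s^2-|w|^2)_+\big(|w|^2-\E|w|^2\big)\Big].
\]
The variables $s$ and $w$ are independent. For fixed $s\neq0$, $(s^2-|w|^2)_+$ is a non-increasing and non-constant function of $|w|^2$, so its covariance with $|w|^2$ is negative. The displayed quantity is therefore positive, and $h_F\neq0$.
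\end{proof}

\begin{remark}
If $\gamma>2\alpha-10$, every count is $I(d)$ with
\[
d=\frac12-\frac{\alpha-5}{\gamma},
\]
and by \eqref{residual} any $p\geq2$ counts are fractionally cointegrated with rank $p-1$. If $\gamma>3\alpha-16$, the total numbers of maxima and minima are $CI(d,b)$ with $b=(\alpha-6)/(2\gamma)$. The field has short memory when $\gamma<\alpha-2$. So the counts are $I(d)$ over a short memory field when
\[
2\alpha-10<\gamma<\alpha-2,
\]
a range which is non-empty exactly when $\alpha<8$. For $\alpha<7$, even the difference between maxima and minima outlasts the field.
\end{remark}

\begin{remark}
The equilibrium between area and length found in \cite{CMV} has no counterpart here, because the two have different exponents. If $\gamma>2\alpha-6$, lengths and Euler characteristics at non-zero levels are instead cointegrated with each other, with the loadings $\kappa_1$ of Lemma \ref{loadings}.
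\end{remark}

\subsubsection{A fractional Brownian limit}

When long memory is carried by the second chaos of finitely many multipoles, partial sums have limits of Rosenblatt type \cite{MRV21,MRV24}. Under Condition C the number of relevant modes grows with $T$, and the limit is Gaussian. This resembles the effect of a growing spatial window in \cite{LMNP}, although our domain is fixed.

\begin{proposition}\label{fbm}
Assume Condition C with $\gamma>2\alpha-10$, and set $H=1-(\alpha-5)/\gamma$. For $F_1,\dots,F_p\in\cF_2$, the linear interpolations of
\[
\Big(T^{-H}\sum_{t=1}^{[Tv]}\big(F_i(t)-\E F_i(t)\big)\Big)_{i=1,\dots,p},\qquad 0\leq v\leq1,
\]
converge in law in $C([0,1];\R^p)$ to $c_H\big(\kappa_2(F_1),\dots,\kappa_2(F_p)\big)B_H(v)$. Here $B_H$ is one standard fractional Brownian motion, and
\[
c_H^2=\frac{4c_0^2}{H(2H-1)}\int_0^\infty\omega^{9-2\alpha}\exp(-2\omega^{-\gamma})\,d\omega .
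\]
\end{proposition}

\begin{proof}
We have $1/2<H<1$. By \eqref{riemann}, $Q(\tau)\simeq H(2H-1)c_H^2\tau^{2H-2}$, and hence $\Var(\sum_{t\leq T}\mathcal E(t))\simeq c_H^2T^{2H}$. By stationarity, the covariances of the normalized partial sums of $\mathcal E$ converge to those of $c_HB_H$.

The sequence $F_i-\kappa_2(F_i)\mathcal E$ differs from $F_i$ only in its mean and its second chaos, and its polynomial $S$ has degree at most one. By Steps 1 and 2 above, its autocovariance is $o(\tau^{2H-2})$, so its partial sums are $o(T^H)$ in $L^2$. For the finite-dimensional distributions it is therefore enough to treat $\mathcal E$.

A linear combination of its normalized partial sums has the form $\sum_{\ell,m}U_{\ell m}$, with
\[
U_{\ell m}=T^{-H}\lambda_\ell^2\sum_{t=1}^Tf(t/T)\big(a_{\ell m}(t)^2-C_\ell\big)
\]
and $f$ a fixed step function. The $U_{\ell m}$ are independent and their total variance converges. They lie in the second chaos, so $\E U_{\ell m}^4\leq15(\E U_{\ell m}^2)^2$. Fix $L$. For $\ell\leq L$ the autocovariances decay exponentially, so $\E U_{\ell m}^2=O(T^{1-2H})$. For $\ell>L$ the $2\ell+1$ variables $U_{\ell m}$ have the same variance, so $\E U_{\ell m}^2\leq K/L$. It follows that $\sup_{\ell,m}\E U_{\ell m}^2\to0$, and so $\sum_{\ell,m}\E U_{\ell m}^4\to0$. Lyapunov's theorem gives asymptotic normality.

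Finally, $\Var(\sum_{t\leq n}F_i(t))\leq Kn^{2H}$ for all $n$. The increments of the interpolated processes over $[v,v']$ thus have variance at most $K|v-v'|^{2H}$. Since $2H>1$, Kolmogorov's criterion gives tightness.
\end{proof}

\section{Numerical examples}

Table \ref{tab} evaluates the exponents of Proposition \ref{orders} for three choices of the parameters. The entries are exact, and no simulation is involved.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{lccccc}
\hline
$(\alpha,\gamma)$ & \textbf{Field} & \textbf{Area} & \textbf{Length, $\chi$} & \textbf{Counts} & \textbf{Max $-$ min}\\ \hline
$(13/2,\ 4)$ & $9/8$ & $11/4$ & $7/4$ & $\mathbf{3/4}$ & $\mathbf{7/8}$\\
$(7,\ 9/2)$ & $10/9$ & $8/3$ & $16/9$ & $\mathbf{8/9}$ & $10/9$\\
$(9,\ 15/2)$ & $\mathbf{14/15}$ & $32/15$ & $8/5$ & $16/15$ & $22/15$\\ \hline
\end{tabular}
\end{center}
\caption{Exponents $\beta$ such that the autocovariance is $\approx\tau^{-\beta}$. Area and Euler characteristic are taken at a non-zero level. Long memory cases ($\beta<1$) are in bold.}
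\label{tab}
\end{table}

In the first row the field and its Minkowski functionals have short memory. The numbers of maxima and minima are nevertheless $CI(1/8,1/16)$, and their partial sums converge to the same fractional Brownian motion, with $H=5/8$. The second row has the smoothness of a Mat\'ern field of index $5/2$. There the counts are $I(1/18)$, while maxima minus minima has short memory. In the third row $C_\ell=O(\ell^{-8})$ and the familiar ordering returns: the field has long memory, and all the functionals in the table have short memory.

\end{document}
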